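# ON THE LIMITS OF PENALTY FUNCTIONAL METHODS WITH ADMISSIBLE SOLUTIONS FOR THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

An exterior penalty method normally approaches the solution from outside the admissible set. Ilioi [5] showed that this can be avoided by letting the penalty act slightly inside the set. For the obstacle problem $v\ge\delta$ in $H_0^1(\Omega)$, $\Omega\subset R^n$, with the Dirichlet energy $F$, the functional proposed there is

$$p(v)=c\,\|(\delta-v+\lambda)_+\|^2/2\lambda . \tag{1}$$

The penalized solutions are admissible whenever the load $g=F'(\delta)$ satisfies $\|g\|_\infty\le c$, so one functional serves a whole ball of loads. For a single load $g\in L^2$ boundedness is not needed, since $c$ may be replaced by a function $c(x)\ge g_+(x)$ [4], [6]. Weights of this kind go back to [7]. But then the penalty changes with the load. When the load is itself the unknown, as in optimal control [9], one wants the same penalized equation for all loads. We know of no earlier result which says for what sets of loads admissibility can then be kept, or at what cost in accuracy.

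We answer these questions for convex, rearrangement invariant classes of loads on a smooth bounded domain, in two boundary situations. The lower bounds hold for every functional which is the same for all loads of the class and whose second derivative at the penalized solutions is uniformly bounded from above. The functional may be nonconvex or nonlocal, and it may be a barrier. For a ball of $L^q$ the results are as follows.

If the obstacle vanishes on the boundary, such a functional with admissible solutions exists if and only if $q>2n/3$. In particular, *there is none for the constraint $v\ge0$ in three dimensions and the unit ball of $L^2$*. When $q>2n/3$ and the second derivative in the direction $\xi$ is at most $\|\nabla\xi\|^2+\gamma\|\xi\|^2$ (for (1), $\gamma=c/\lambda$), the least worst-case error in the value of $F$ has, as $\gamma\to\infty$, the exact order

$$\gamma^{-1+n/(2q)}+\gamma^{-3/2+n/q}.$$

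If the obstacle stays strictly below the boundary values and the loads are large enough to produce contact, the condition becomes $q>n/2$ and the second term disappears. The best order is then attained by (1), with a suitable dependence of $c$ on $\lambda$. All these statements concern the minimum points themselves, without a subsequent projection on the admissible set.

**1.** Let $\Omega\subset R^n$, $n\ge1$, be a bounded domain with smooth boundary $\Gamma$. We write $d(x)$ for the distance from $x$ to $R^n\setminus\Omega$ and $\|\cdot\|$ for the norm of $L^2(\Omega)$. We fix $\theta\in\,]0,1]$ for which Hardy's inequality holds:

$$\theta\|\xi/d\|^2\le\|\nabla\xi\|^2,\qquad \xi\in H^1_0(\Omega). \tag{2}$$

Let $\delta\in H^1(\Omega)$, $\delta\le0$ on $\Gamma$, and $C=\{v\in H_0^1(\Omega);\ v\ge\delta\text{ a.e.}\}$. Denote by $u_g$ the minimum point on $C$ of

$$F_g(v)=\tfrac12\|\nabla(v-\delta)\|^2+\int_\Omega gv\,dx . \tag{3}$$

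Up to a constant this is the functional of [5], parametrized by $g=F'(\delta)$.

Let $g^*$ be the decreasing rearrangement of $|g|$. By a *class of loads* we mean a convex bounded set $\mathcal G\subset L^1(\Omega)$, containing a nonzero function, such that:

(i) $g\in\mathcal G$ and $h^*\le g^*$ imply $h\in\mathcal G$;

(ii) for each $g\in\mathcal G$, the integral $\int|gv|\,dx$ is bounded on the unit ball of $H_0^1(\Omega)$.

By (i) and convexity, $\mathcal G$ contains a positive constant. We distinguish two cases:

(A) $\delta=0$ on $\Gamma$;

(B) $\delta\le-b<0$ on $\Gamma$, and there is a constant $m>0$, with $2m\in\mathcal G$, such that $u_m=\delta$ on some ball in $\Omega$.

In case (A) the contact required in (B) is automatic, because $u_g=\delta$ for all $g\ge0$. In case (B) it holds, for instance, when $\delta$ is bounded on $\Gamma$ and $\mathcal G$ contains a sufficiently large constant, as one sees by comparing $u_m-\delta$ with $m|x-y|^2/2n$. The constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $\Omega,\delta,\mathcal G$.

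For $\kappa\ge1$ and $\gamma\ge0$, let $\mathcal P(\kappa,\gamma)$ be the set of all functionals $p:H_0^1(\Omega)\to\,]-\infty,\infty]$ with the following property. For every $g\in\mathcal G$ the functional $F_g+p$ attains a finite minimum on $H^1_0(\Omega)$ at a point $u_g^p$ *which belongs to* $C$, and

$$\limsup_{s\to0}\frac{p(u^p_g+s\xi)+p(u_g^p-s\xi)-2p(u_g^p)}{s^2}\le\kappa\|\nabla\xi\|^2+\gamma\|\xi\|^2 \tag{4}$$

for all Lipschitz functions $\xi$ with compact support in $\Omega$. If there are several such points, we fix one.

The number $\gamma$ plays the role of the usual penalty parameter. Any $p$ whose gradient is Lipschitz on $H_0^1(\Omega)$ satisfies (4) with $\gamma=0$ and some $\kappa$. If $p$ is also convex, the Lipschitz constant controls the condition number of the penalized problem. The errors of the method are

$$D(p)=\sup_{g\in\mathcal G}\|u_g^p-u_g\|_\infty,\qquad E(p)=\sup_{g\in\mathcal G}\big(F_g(u_g^p)-F_g(u_g)\big).$$

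They will be expressed by the functions

$$\omega(r)=\sup_{g\in\mathcal G}\int_0^r s^{1-n}\int_0^{s^n}g^*(t)\,dt\,ds,\qquad J(r)=\int_0^r\frac{\omega(s)^2}{s^2}\,ds . \tag{5}$$

The first is a rearranged form of the modulus which defines the Kato class [1]. Since the mean of $g^*$ on $]0,t[$ is nonincreasing in $t$, we have

$$\omega(r)\le\omega(ar)\le a^2\omega(r),\qquad a\ge1. \tag{6}$$

Thus $\omega$ is either finite everywhere or infinite everywhere. For $n\ge3$, Fubini's theorem shows that it is finite exactly when $\mathcal G$ is bounded in the Lorentz space $L^{n/2,1}$. Using normal coordinates near $\Gamma$, we fix $\rho_0>0$ such that

$$\int_{\{0<d<\rho\}}\omega(d)^2d^{-2}\,dx\asymp J(\rho),\qquad 0<\rho\le\rho_0. \tag{7}$$

Throughout, $\rho$ belongs to $]0,\rho_0]$.

We first show that a penalty satisfying (4) must yield to an additional load.

**Lemma 1.** *Let $p\in\mathcal P(\kappa,\gamma)$ and $g,\,g+h\in\mathcal G$. For every Lipschitz function $\xi\ne0$ with compact support in $\Omega$,*

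$$\int_\Omega h\,(u^p_g-u^p_{g+h})\,dx\ge\frac{\big(\int_\Omega h\xi\,dx\big)^2}{N(\xi)},\qquad N(\xi)=2\kappa\|\nabla\xi\|^2+\gamma\|\xi\|^2 . \tag{8}$$

**Proof.** For $t\in[0,1]$ put $v_t=u^p_{g+th}$, $\Phi(t)=\min(F_{g+th}+p)$ and $y(t)=\int hv_t\,dx$. Then $\Phi(s)\le\Phi(t)+(s-t)y(t)$ for all $s,t\in[0,1]$. Hence $\Phi$ is concave, $y(t)$ is a supergradient at $t$, and $y$ is nonincreasing.

For $0<t<1$ we use $v_t\mp s\xi$ as competitors for $\Phi(t\pm s)$ and obtain

$$\Phi(t+s)+\Phi(t-s)-2\Phi(t)\le s^2\|\nabla\xi\|^2-2s^2\!\int h\xi\,dx+p(v_t+s\xi)+p(v_t-s\xi)-2p(v_t).$$

By (4), the upper symmetric second derivative of $\Phi$ is at most $-a$, where $a=2\int h\xi\,dx-N(\xi)$. A continuous function whose upper symmetric second derivative is nonpositive on an open interval is concave there [10, Ch. I, §10]. Therefore $\Phi(t)+at^2/2$ is concave on $]0,1[$, and for $0<t_1<t_2<1$,

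$$y(0)-y(1)\ge y(t_1)-y(t_2)\ge\Phi'(t_1+)-\Phi'(t_2-)\ge a(t_2-t_1).$$

So $y(0)-y(1)\ge a$. Replacing $\xi$ by its best scalar multiple gives (8). ∎

Denote by $[w]_Q$ the mean of $w$ on $Q$. We now add a load in layers, placing each layer where the previous solution is lowest. A related telescoping over nested supports is used in [8] for smoothings of the maximum of finitely many variables.

**Lemma 2.** *Let $p\in\mathcal P(\kappa,\gamma)$ and $2g_0\in\mathcal G$. If $Q\subset\Omega$ is a cube of side $r$, with $\gamma r^2\le\kappa$ and $\operatorname{dist}(Q,\Gamma)>\sqrt n\,r$, then*

$$[u^p_{g_0}-\delta]_Q\gtrsim\omega(r)/\kappa . \tag{9}$$

**Proof.** Fix $g\in\mathcal G$. Put $r_j=2^{-j}r$, $a_0=g^*(r^n)$ and $a_j=g^*(r_j^n)-g^*(r_{j-1}^n)\ge0$ for $j\ge1$. The function $S(t)=\sum_j a_j1_{\{t<r_j^n\}}$ satisfies

$$g^*(2^nt)\le S(t)\le g^*(t),\qquad 0<t<r^n .$$

For any cubes $Q=Q_0\supset Q_1\supset\cdots$ of sides $r_j$, the functions $H_j=\sum_{i\le j}a_i1_{Q_i}$ satisfy $H_j^*\le S\le g^*$. Hence $g_0+H_j/2\in\mathcal G$. Put $w_{-1}=u^p_{g_0}-\delta$ and $w_j=u^p_{g_0+H_j/2}-\delta\ge0$. We choose the cubes successively: $Q_{j+1}$ is one of the $2^n$ dyadic children of $Q_j$ for which $[w_j]_{Q_{j+1}}\le[w_j]_{Q_j}$.

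Let $x_j$ be the centre of $Q_j$, and set

$$I_j=\int_{r_j/2}^rs^{1-n}ds,\qquad \xi_j(x)=\int_{\tau(x)}^rs^{1-n}ds,\qquad \tau(x)=\min\Big(r,\max\Big(\frac{|x-x_j|}{\sqrt n},\frac{r_j}2\Big)\Big).$$

The function $\xi_j$ equals $I_j$ on $Q_j$, its support is a closed ball of radius $\sqrt n\,r$ contained in $\Omega$, and $\|\nabla\xi_j\|^2\asymp I_j$. Poincaré's inequality and $\gamma r^2\le\kappa$ give $N(\xi_j)\lesssim\kappa I_j$. Lemma 1 with $h=a_j1_{Q_j}/2$ yields

$$[w_{j-1}]_{Q_j}-[w_j]_{Q_j}\gtrsim a_jr_j^nI_j/\kappa ,$$

which is also true when $a_j=0$. We add these inequalities. By the choice of the cubes, and since $w_j\ge0$,

$$\kappa\,[w_{-1}]_Q\gtrsim\sum_{j\ge0}a_jr_j^nI_j . \tag{10}$$

Since $r_j^nI_j\ge r_j^2/2$, we have $\int_0^rs^{1-n}\min(r_j,s)^n\,ds\le r_j^2/8+r_j^nI_j\le2r_j^nI_j$. Moreover, for $s\le r$,

$$\sum_ja_j\min(r_j,s)^n=\int_0^{s^n}S\,dt\ge2^{-n}\int_0^{s^n}g^*\,dt .$$

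So the sum in (10) is at least $2^{-n-1}\int_0^rs^{1-n}\int_0^{s^n}g^*\,dt\,ds$. The left side of (10) does not depend on $g$, and (9) follows by taking the supremum. ∎

We shall use a Whitney decomposition for the function $\sigma=\min(d,\rho)$. From now on, let $Q_i$ be the maximal dyadic cubes whose sides $r_i$ satisfy $8\sqrt n\,r_i\le\inf_{Q_i}\sigma$, and let $B_i$ be the concentric balls of radius $2\sqrt n\,r_i$. The cubes form a partition of $\Omega$. Since $\sigma$ has Lipschitz constant one, maximality gives

$$6\sqrt n\,r_i\le\sigma\le20\sqrt n\,r_i\quad\text{on }B_i. \tag{11}$$

Hence the balls lie in $\Omega$, form a locally finite family there, and have overlap bounded in terms of $n$.

**Theorem 1.** *Let $p\in\mathcal P(\kappa,\gamma)$ and $\gamma\rho^2\le\kappa$. Then $\omega$ is finite, and in both cases* (A) *and* (B),

$$D(p)\gtrsim\omega(\rho)/\kappa,\qquad E(p)\gtrsim\omega(\rho)/\kappa .$$

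*In case* (A) *we have in addition $J(\rho)<\infty$ and $E(p)\gtrsim J(\rho)/\kappa^2$.*

**Proof.** Finiteness of $\omega$ follows from (9), with $g_0=0$ and a small cube.

Let $2m\in\mathcal G$, $m>0$, and let $u_m=\delta$ on an open ball $B$. Fix a small closed cube $Q'\subset B$ and divide it into equal cubes of side $r\le\rho$, $r\asymp\rho$, to which Lemma 2 applies. For $z=u_m^p-u_m$ we get, by (6),

$$\int_{Q'}z\,dx\gtrsim\omega(\rho)/\kappa .$$

This gives the estimate of $D(p)$. Take $\chi\in C_0^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $Q'$. Since $u_m+(1-\chi)z\in C$, the variational inequality for $u_m$ gives

$$F_m(u_m^p)-F_m(u_m)\ge\langle F_m'(u_m),z\rangle\ge\langle F'_m(u_m),\chi z\rangle=m\int\chi z\,dx .$$

As $z\ge0$ on $B$, the first estimate of $E(p)$ follows.

In case (A), put $w=u_0^p-\delta\in H^1_0(\Omega)$. Since $u_0=\delta$, we have $\|\nabla w\|^2\le2E(p)$. On each Whitney cube which meets $\{d<\rho\}$ we have $d\asymp r_i$. Jensen's inequality, Lemma 2 and (6) give

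$$\int_{Q_i}\frac{w^2}{d^2}\,dx\gtrsim r_i^{n-2}[w]_{Q_i}^2\gtrsim\kappa^{-2}\int_{Q_i}\frac{\omega(d)^2}{d^2}\,dx .$$

Summing over these cubes and using (2) and (7), we obtain $J(\rho)/\kappa^2\lesssim\|\nabla w\|^2<\infty$. This proves the remaining assertions. ∎

**Remark 1.** The necessary conditions remain valid for penalty operators which are not gradients. Let $T:H_0^1\to H^{-1}$ be monotone, with Lipschitz constant $L$, and suppose that the solutions $v_g$ of $F_g'(v)+Tv=0$ belong to $C$ for all $g\in\mathcal G$. For $z=v_g-v_{g+h}$ we have $h=-\Delta z+Tv_g-Tv_{g+h}$, so that

$$\int hz\,dx\ge\|\nabla z\|^2\ge(1+L)^{-2}\|h\|^2_{H^{-1}}.$$

This implies (8) with $\gamma=0$ and $\kappa=(1+L)^2$. The rest of the argument used only (8) and admissibility.

**2.** We now show that the bounds of Theorem 1 are attained. In case (A) we keep $\sigma=\min(d,\rho)$, and in case (B) we put $\sigma\equiv\rho$. Differential inequalities are tested with the nonnegative functions of $H^1_0(\Omega)$.

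**Lemma 3.** *Suppose that $J(\rho)<\infty$ in case* (A)*, or that $\omega(\rho)<\infty$ in case* (B)*. For each $g\in\mathcal G$ there is $\zeta\in H^1(\Omega)$ such that*

$$0\le\zeta\le K\omega(\sigma),\qquad-\Delta\zeta+g\le K\omega(\sigma)/\sigma^2, \tag{12}$$

*where $K$ depends only on $n$.*

**Proof.** In case (A) we use the Whitney cubes. In case (B) we use the finitely many cubes of a grid of side $\rho$ which meet $\Omega$, define $B_i$ as before, and extend $g$ by zero.

Let $U_i$ be the Green potential of $g_+1_{Q_i}$ in $B_i$. For $x\in B_i$, the Green function of $B_i$ with pole $x$ is dominated by that of $B(x,4\sqrt n\,r_i)$. Hence, by (6),

$$0\le U_i(x)\le\frac1{|S^{n-1}|}\int_0^{4\sqrt n\,r_i}s^{1-n}\int_{B(x,s)}|g|\,dy\,ds\le A_i:=K_1\omega(r_i).$$

Here $K_1$, like $K_2$ below, depends only on $n$. It follows that $U_i\in H_0^1(B_i)$ and $\int|\nabla U_i|^2dx\le A_i\int_{Q_i}|g|\,dx$.

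Let $\chi_i$ be a standard cut-off function, equal to one on $\frac12B_i$ and supported in $\frac34B_i$. Put $\zeta_i=\chi_i(A_i-U_i)$, so that $0\le\zeta_i\le A_i$. The function $U_i$ is harmonic outside the closure of $\frac14B_i$, so its gradient is $O(A_i/r_i)$ where $\nabla\chi_i\ne0$. Therefore

$$-\Delta\zeta_i=-g_+1_{Q_i}+2\nabla\chi_i\cdot\nabla U_i-(A_i-U_i)\Delta\chi_i\le-g_+1_{Q_i}+K_2A_ir_i^{-2}1_{B_i}.$$

Since the overlap is bounded and $\sigma$ is comparable with $r_i$ on $B_i$, the sum $\zeta=\sum\zeta_i$ satisfies (12) in distributions. In case (B) this completes the proof. In case (A),

$$\sum_i\|\nabla\zeta_i\|^2\lesssim\omega(\rho)\|g\|_1+\|\omega(\sigma)/\sigma\|^2<\infty$$

by (7), and the bounded overlap gives $\zeta\in H_0^1(\Omega)$. By (2) we have $\omega(\sigma)/\sigma^2\in H^{-1}(\Omega)$, so the differential inequality extends by density to all nonnegative test functions in $H_0^1(\Omega)$. ∎

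**Lemma 4.** *Let $0\le\ell\in H^1(\Omega)\cap L^\infty(\Omega)$, with $\delta+\ell\le0$ on $\Gamma$. Let $\beta(x,t)$ be measurable in $x$, nonincreasing in $t$, zero for $t\ge\ell(x)$, and Lipschitz in $t$ with a constant $O(d(x)^{-2})$. Put*

$$p(v)=\int_\Omega\int_{v(x)-\delta(x)}^\infty\beta(x,t)\,dt\,dx .$$

*Let $g\in\mathcal G$, and suppose that some $\zeta\in H^1(\Omega)$ satisfies $0\le\zeta\le\ell$ and $-\Delta\zeta+g\le\beta(\cdot,\zeta)$. Then $F_g+p$ has a unique minimum point $u_g^p$, and*

$$u_g\le u_g^p\le u_g+\|\ell\|_\infty,\qquad F_g(u_g^p)-F_g(u_g)\le\|\ell\|_\infty\|g\|_1+\tfrac12\|\nabla\ell\|^2 .$$

**Proof.** We omit the index $g$. For $v\in H_0^1(\Omega)$ we have $(\delta+\ell-v)_+\in H_0^1(\Omega)$. By (2), the convex functional $p$ is therefore finite and continuously differentiable. So the minimum point exists and is unique, and $w=u^p-\delta$ satisfies

$$\int(\nabla w\cdot\nabla\xi+g\xi)\,dx=\int\beta(x,w)\,\xi\,dx,\qquad\xi\in H_0^1(\Omega). \tag{13}$$

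Take $\xi=(\zeta-w)_+\in H_0^1(\Omega)$. Then $\|\nabla\xi\|^2\le\int(\beta(x,\zeta)-\beta(x,w))\xi\,dx\le0$. Thus $w\ge\zeta\ge0$, that is, $u^p\in C$.

For $\xi=(u-u^p)_+$ we have $u-\xi\in C$. Hence $\langle F'(u),\xi\rangle\le0\le\langle F'(u^p),\xi\rangle$, which gives $\xi=0$. For $\xi=(u^p-u-\|\ell\|_\infty)_+$ the right side of (13) vanishes, while $\langle F'(u),\xi\rangle\ge0$. Again $\xi=0$.

Finally let $\xi=(\delta+\ell-u)_+$, so that $0\le\xi\le\ell$ and $p(u+\xi)=0\le p(u^p)$. Since $u-\delta=\ell-\xi$ on $\{\xi>0\}$,

$$F(u^p)-F(u)\le F(u+\xi)-F(u)=\int\big(\nabla\ell\cdot\nabla\xi-\tfrac12|\nabla\xi|^2+g\xi\big)dx\le\tfrac12\|\nabla\ell\|^2+\|\ell\|_\infty\|g\|_1 .$$

The lemma is proved. ∎

Put $M=K+K/\theta$ and consider the functional

$$p_\rho(v)=\frac\theta2\int_\Omega\sigma^{-2}\big(\delta-v+M\omega(\sigma)\big)_+^2\,dx . \tag{14}$$

In case (B) this is (1), with $\lambda=M\omega(\rho)$ and $c=\theta\lambda/\rho^2$. In case (A) the shift and the weight are modified in a layer of width $\rho$ along $\Gamma$. Variable penalty parameters were used for another purpose in [3].

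**Theorem 2.** *Suppose that $J(\rho)<\infty$ in case* (A)*, or that $M\omega(\rho)\le b$ in case* (B)*. Then $p_\rho\in\mathcal P(1,\rho^{-2})$ and*

$$u_g\le u_g^{p_\rho}\le u_g+M\omega(\rho),\qquad g\in\mathcal G .$$

*Moreover, $E(p_\rho)\lesssim\omega(\rho)+J(\rho)$ in case* (A)*, and $E(p_\rho)\lesssim\omega(\rho)$ in case* (B)*.*

**Proof.** The second difference quotients of $p_\rho$ are at most $\theta\|\xi/\sigma\|^2\le\|\nabla\xi\|^2+\rho^{-2}\|\xi\|^2$. This proves (4).

Put $\ell=M\omega(\sigma)$ and $\beta(x,t)=\theta\sigma^{-2}(\ell-t)_+$. In case (B), $\ell$ is a constant not exceeding $b$. In case (A), (6) shows that $\omega$ is locally Lipschitz, with $0\le\omega'(r)\le2\omega(r)/r$, and $J(\rho)<\infty$ implies $\omega(0+)=0$. By (7), $\ell\in H_0^1(\Omega)$ and $\|\nabla\ell\|^2\lesssim J(\rho)$.

In both cases the function $\zeta$ of Lemma 3 satisfies $\zeta\le\ell$ and

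$$\beta(\cdot,\zeta)\ge\theta(M-K)\,\omega(\sigma)/\sigma^2=K\omega(\sigma)/\sigma^2\ge-\Delta\zeta+g .$$

The conclusions follow from Lemma 4. ∎

**Consequence.** *Under the hypotheses of Theorem 2, for every $\kappa\ge1$ and $\gamma=\kappa/\rho^2$, the least errors on $\mathcal P(\kappa,\gamma)$ are*

$$\inf D\asymp\frac{\omega(\rho)}\kappa,\qquad
\inf E\asymp\begin{cases}\omega(\rho)/\kappa+J(\rho)/\kappa^2&\text{in case (A)},\\ \omega(\rho)/\kappa&\text{in case (B)}.\end{cases} \tag{15}$$

*Further, in case* (A)*, some set $\mathcal P(\kappa,\gamma)$ is nonempty if and only if $J(\rho_0)<\infty$. In case* (B)*, for fixed $\kappa$, the errors can be made to tend to zero as $\gamma\to\infty$ if and only if $\omega(0+)=0$.*

**Proof.** In view of Theorems 1 and 2, only the upper bounds in (15) for $\kappa>1$ remain to be proved. We use a proximal average [2] of $p_\rho$ and the indicator function of $C$. Put $t=2/(\kappa+1)$ and define $p$ by

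$$(F_0+p)(v)=\inf\big\{(1-t)F_0(v_0)+t(F_0+p_\rho)(v_1);\ v_0\in C,\ v_1\in H_0^1(\Omega),\ (1-t)v_0+tv_1=v\big\}.$$

The same identity holds with $F_g$ in place of $F_0$. Hence $F_g+p$ is minimized at $u_g+tz\in C$, where $z=u_g^{p_\rho}-u_g$. At this point the infimum is attained by $v_0=u_g$, $v_1=u_g^{p_\rho}$. Perturbing only $v_1$, by $\pm s\xi/t$, we see that the left side of (4) is at most

$$t^{-1}\big(2\|\nabla\xi\|^2+\rho^{-2}\|\xi\|^2\big)-\|\nabla\xi\|^2\le\kappa\|\nabla\xi\|^2+\gamma\|\xi\|^2 .$$

Thus $p\in\mathcal P(\kappa,\gamma)$ and $D(p)\le tM\omega(\rho)$.

For $E(p)$ we need the Lewy–Stampacchia bound $\langle F_g'(u_g),z\rangle\le\int|g|z\,dx$. To check it, let $\varepsilon>0$ and $\xi=(\delta-u_g+\varepsilon z)_+\le\varepsilon z$. Since $u_g-\varepsilon z+\xi\in C$,

$$\varepsilon\langle F_g'(u_g),z\rangle\le\langle F_g'(u_g),\xi\rangle=\int\big(\nabla(\varepsilon z-\xi)\cdot\nabla\xi+g\xi\big)dx\le\varepsilon^2\|\nabla z\|^2+\varepsilon\int|g|z\,dx .$$

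We divide by $\varepsilon$ and let $\varepsilon\to0$. Since also $\|\nabla z\|^2\le2E(p_\rho)$, we obtain

$$F_g(u_g+tz)-F_g(u_g)=t\langle F'_g(u_g),z\rangle+\tfrac12t^2\|\nabla z\|^2\le tM\omega(\rho)\|g\|_1+t^2E(p_\rho),$$

and (15) follows. ∎

**3.** As an example, let $\mathcal G$ be a ball centred at zero in $L^q(\Omega)$, where $1\le q\le\infty$ is such that $L^q\subset H^{-1}$.

For $q>n/2$, Hölder's inequality and the multiples of characteristic functions give $\omega(\rho)\asymp\rho^{2-n/q}$. Then $J$ is finite exactly when $q>2n/3$, and in that case $J(\rho)\asymp\rho^{3-2n/q}$. For $q\le n/2$ we necessarily have $n\ge3$. The ball then contains a function with $g^*(t)$ proportional to $t^{-2/n}/|\log t|$ near zero, so $\omega\equiv\infty$.

The table gives the order of $\inf E$ on $\mathcal P(1,\gamma)$ as $\gamma\to\infty$. The entry "none" means that $\mathcal P(\kappa,\gamma)$ is empty for all $\kappa$ and $\gamma$.

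| | Case (A) | Case (B) |
|---|---|---|
| $q\le n/2$ | none | none |
| $n/2<q\le2n/3$ | none | $\gamma^{-1+n/(2q)}$ |
| $2n/3<q<n$ | $\gamma^{-3/2+n/q}$ | $\gamma^{-1+n/(2q)}$ |
| $n\le q\le\infty$ | $\gamma^{-1+n/(2q)}$ | $\gamma^{-1+n/(2q)}$ |

Wherever functionals exist, $\inf D\asymp\gamma^{-1+n/(2q)}$.

For $q=\infty$ we recover the order $1/\gamma$, which is the order $O(\lambda)$ of (1) with a fixed weight. No functional of $\mathcal P(1,\gamma)$ improves this order, and none keeps it for a finite $q$. In case (B), for $n/2<q<\infty$, the best order is attained by (1) with $c\asymp\lambda^{-n/(2q-n)}$.

**Remark 2.** In case (A) with $2n/3<q<n$, the boundary layer in (14) cannot be omitted. Suppose that (1), with some constants $c$ and $\lambda$, had admissible solutions for all $g\in\mathcal G$. Then $w=u_0^p-\delta\in H_0^1(\Omega)$ would satisfy $0\le-\Delta w\le c$, so that $w=O(d)$. Lemma 2, applied to Whitney cubes approaching $\Gamma$, would give $\omega(r_i)=O(r_i)$, which is false for $q<n$.

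The functional used for $\kappa>1$ in the Consequence is nonlocal and has only theoretical value. We finish with a situation in which the best dependence on $\kappa$ is attained by a pointwise penalty.

**Theorem 3.** *Let $n\ge3$ and $n/2<q<\infty$, let $\mathcal G$ be a ball of $L^q(\Omega)$ centred at zero, and assume* (B)*. For each $\lambda\in\,]0,b]$ there is a convex function $\varphi$, with Lipschitz derivative and $\varphi(0)=\varphi'(0)=0$, such that*

$$p(v)=\int_\Omega\varphi\big((\delta-v+\lambda)_+\big)\,dx$$

*belongs to $\mathcal P(\kappa,0)$ with $\kappa\lesssim1/\lambda$, and $D(p)+E(p)\lesssim\lambda$. Hence, for large $\kappa$, both least errors on $\mathcal P(\kappa,0)$ have the order $1/\kappa$.*

**Proof.** Fix $k\ge1$ with $(1+1/k)n/2<q$. For $0<\eta<\lambda$, define $\beta(t)=((\lambda/t)^k-1)_+$ for $t\ge\eta$, and continue $\beta$ to the left of $\eta$ by its tangent. Put $\varphi(s)=\int_{\lambda-s}^\lambda\beta(t)\,dt$. We have

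$$\beta(t)\ge\rho^{-2}(\eta-t)_+,\qquad\text{where }\rho^2=\eta^{k+1}/(k\lambda^k).$$

The choice of $k$ means that $(k+1)(1-n/(2q))>1$. Therefore $\omega(\rho)=o(\eta)$ as $\eta\to0$, and we may fix $\eta$ so that $\rho\le\rho_0$ and $2K\omega(\rho)\le\eta$. The function $\zeta$ of Lemma 3 then satisfies $\zeta\le\lambda$ and $\beta(\zeta)\ge K\omega(\rho)/\rho^2$. Lemma 4, with $\ell=\lambda$, gives admissibility and $D(p)+E(p)\lesssim\lambda$.

It remains to verify (4). Let $w=u_g^p-\delta\ge0$ and $\mu=\beta(w)$. The function $\mu$ is bounded, and it belongs to $H_0^1(\Omega)$ because $\lambda\le b$. In (13) take $\xi=(\mu+\varepsilon)^{q-1}-\varepsilon^{q-1}$. This is a nonincreasing function of $w$, so $\nabla w\cdot\nabla\xi\le0$. Letting $\varepsilon\to0$, we get $\int\mu^q\,dx\le\int|g|\mu^{q-1}dx$, whence $\|\mu\|_q\le\|g\|_q$.

The function $\beta$ is Lipschitz, and its one-sided derivatives satisfy $|\beta'|\le(k/\lambda)(1+\beta)^{1+1/k}$ everywhere. By dominated convergence and the inequalities of Hölder and Sobolev, the left side of (4) is at most

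$$\frac k\lambda\int(1+\mu)^{1+1/k}\xi^2\,dx\le\frac k\lambda\,\big\|(1+\mu)^{1+1/k}\big\|_{n/2}\,\|\xi\|^2_{2n/(n-2)}\lesssim\frac1\lambda\|\nabla\xi\|^2 .$$

This proves the first assertion. The matching lower bound is Theorem 1 with $\gamma=0$ and $\rho=\rho_0$. ∎
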